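# A SHORT CONVERGENCE PROOF FOR ORSI'S SYMMETRIC NONNEGATIVE INVERSE EIGENVALUE ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orsi's algorithm searches for a symmetric nonnegative matrix with a given spectrum by alternating projections. His general convergence theorem says that some limit point of the iterates is a fixed point attaining the limiting residual, and that all limit points are solutions if this residual is zero. We give a short proof in which the first conclusion is obtained for every limit point. Eigenvalues may be repeated and the problem need not be feasible. The main simplification is in identifying the nearest matrices with a given spectrum: we diagonalize the sum of a matrix and its projection, and then test minimality against sign changes and transpositions. Only the spectral theorem and elementary facts about limits and compact sets are assumed.

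**Key words.** inverse eigenvalue problem, symmetric nonnegative matrices, alternating projections, fixed points, Hoffman–Wielandt inequality

**AMS subject classifications.** 15A42, 65F18

## 1. Introduction

Let $\lambda_1\ge\dots\ge\lambda_n$ be real numbers. The *symmetric nonnegative inverse eigenvalue problem* (SNIEP) asks for a real symmetric matrix that has these eigenvalues and no negative entries.

Orsi [9] proposed an iteration that enforces the two requirements in turn. It replaces the eigenvalues of the current matrix by the desired ones, and then replaces the negative entries by zeros. The main convergence result of that paper, [9, Theorem 5.6], states that the iterates have a limit point which is a fixed point and whose distance from the nonnegative matrices is the limiting residual. It also states that every limit point solves the SNIEP if the residual tends to zero. Our purpose is to prove this theorem more simply.

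The theorem has an algebraic part and a limiting part. The algebraic part relates the replacement of eigenvalues to a nearest point problem. Its content is classical: it is the symmetric case of the Hoffman–Wielandt inequality [5], or equivalently Fan's trace inequality [2], whose equality case is due to Theobald [10]. There are two usual approaches.

The first expresses the distance between two matrices through a doubly stochastic matrix. This is estimated by Birkhoff's theorem, as in [5], or by summation by parts; compare [7]. The equality case then has to be extracted from the estimate. The second approach is variational. In [9], differentiation along the isospectral manifold shows that a matrix commutes with its projections, after which simultaneous diagonalization and the rearrangement inequality are invoked. Plane rotations can replace the manifold calculus, but the resulting first order condition is silent inside a multiple eigenspace, where a further diagonalization is needed. See also Wilkinson's elementary proof [11].

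For the limiting part, [9] extracts a subsequence of the iterates and a further subsequence of their eigenvector matrices. It then follows the successors of these iterates and compares two limits using uniqueness of projection onto a convex set. Wu and Lin [12] give a related analysis for singular values, starting from von Neumann's trace inequality. A shorter limiting argument is standard in alternating minimization: one passes to the limit in the inequality expressing the optimality of a step. See Grippo and Sciandrone [4] for this device, and Combettes and Trussell [1] and Noll [8, section 2] for limit points of nonconvex alternating projections. To deliver a fixed point in Orsi's sense, this argument needs to know *all* the nearest matrices, that is, it needs Theobald's equality case. The combination is the shortest earlier route that we know, and it already applies to every limit point.

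We keep the standard limiting argument and simplify the algebra on which it rests. If $X$ is a projection of $Y$, we work in an ordered eigenbasis of $X+Y$. There the off-diagonal entries of $X$ and $Y$ are opposite, so reversing a basis vector would bring $X$ closer to $Y$ unless these entries vanish. A transposition then settles the order of the diagonal entries. This gives the minimum and all the minimizers together. It uses no differentiation, doubly stochastic matrices, or theorem on commuting matrices, and it makes no distinction between simple and multiple eigenvalues.

The idea of decomposing a positive combination of two matrices comes from the treatment of equality cases by Lewis [6]; see also Gowda and Jeong [3]. In those works the trace inequality is an axiom. What we add is the sign change, which makes the inequality a consequence of the same argument. We have not seen this proof elsewhere.

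Section 2 computes the projections and section 3 recalls the algorithm. Section 4 proves the convergence theorem and, as a by-product, Orsi's test for fixed points. The nonsymmetric algorithm of [9] is not considered.

**Notation.** We write $\mathcal S^n$ for the real symmetric $n\times n$ matrices and equip this space with the Frobenius norm, $\|A\|^2=\operatorname{tr}(A^2)=\sum_{j,k}A_{jk}^2$. This norm is invariant under orthogonal similarity. A diagonal matrix is *ordered* if its diagonal entries are nonincreasing. For $Y\in\mathcal S^n$, $D(Y)$ is the ordered diagonal matrix of its eigenvalues, and $Y_+$ is the matrix with entries $\max\{Y_{jk},0\}$.

## 2. Projections

Put $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ and

$$
\mathcal M=\{U\Lambda U^T \mid U \text{ orthogonal}\},\qquad
\mathcal N=\{A\in\mathcal S^n\mid A_{jk}\ge0 \text{ for all } j,k\}.
$$

The solutions of the SNIEP are the elements of $\mathcal M\cap\mathcal N$. The set $\mathcal M$ is compact, being a continuous image of the orthogonal group.

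By a *projection* of a matrix onto a set we mean any nearest point of that set. Minimizing entry by entry shows that $X_+$ is a projection of $X\in\mathcal S^n$ onto $\mathcal N$. The map $X\mapsto X_+$ is plainly continuous. For $\mathcal M$ we have the following form of the Fan–Theobald theorem, which includes [9, Theorem 3.2].

**THEOREM 2.1.** *The projections of $Y\in\mathcal S^n$ onto $\mathcal M$ are exactly the matrices*

$$
U\Lambda U^T,\quad\text{where } U \text{ is orthogonal and } Y=UD(Y)U^T. \tag{2.1}
$$

*Their distance from $Y$ is $\|\Lambda-D(Y)\|$.*

*Proof.* Let $X$ be any projection of $Y$; one exists by compactness. Choose an orthogonal $U$ for which $U^T(X+Y)U$ is diagonal and ordered, and set $A=U^TXU$, $B=U^TYU$. By orthogonal invariance, $A$ is a projection of $B$ onto $\mathcal M$. Moreover, $B_{jk}=-A_{jk}$ for $j\ne k$.

Fix $j$, and negate row $j$ and then column $j$ of $A$. This is an orthogonal similarity, so the result $A'$ lies in $\mathcal M$. The off-diagonal entries of that row and column now agree with those of $B$, and all other entries are unchanged. Thus

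$$
0\le\|A'-B\|^2-\|A-B\|^2=-8\sum_{k\ne j}A_{jk}^2 .
$$

As $j$ was arbitrary, $A$ is diagonal, and therefore so is $B$.

For $j<k$, interchanging the entries $A_{jj}$ and $A_{kk}$ of the diagonal matrix $A$ gives a matrix $A''\in\mathcal M$. Thus

$$
0\le\|A''-B\|^2-\|A-B\|^2=2(A_{jj}-A_{kk})(B_{jj}-B_{kk}).
$$

The two differences on the right also have a nonnegative sum, because $A+B$ is ordered. Two real numbers with nonnegative sum and product are both nonnegative. Hence $A$ and $B$ are ordered, so $A=\Lambda$ and $B=D(Y)$. This shows that $X$ has the form (2.1).

Conversely, all the matrices (2.1) lie at the same distance $\|\Lambda-D(Y)\|$ from $Y$. One of them is a projection, so all of them are. □

## 3. The algorithm

As in the convergence analysis of [9], the iteration is run in exact arithmetic and without a stopping test. The symmetrization step included there to correct rounding errors then has no effect.

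**SNIEP algorithm** (Orsi [9]). Start from any $Y_0\in\mathcal N$. For $i=0,1,2,\dots$:

1. Choose any orthogonal $U_i$ such that $Y_i=U_iD(Y_i)U_i^T$.
2. Set $X_{i+1}=U_i\Lambda U_i^T$.
3. Set $Y_{i+1}=(X_{i+1})_+$.

When $Y_i$ has a multiple eigenvalue, $X_{i+1}$ can depend on the choice in step 1. We place no restriction on these choices.

## 4. Convergence

### 4.1. Fixed points

We use the notion of [9, Definition 5.1], under which a matrix is fixed if some admissible step returns it.

**DEFINITION 4.1.** *A matrix $X\in\mathcal S^n$ is a* fixed point *if there is an orthogonal $U$ with $X_+=UD(X_+)U^T$ and $X=U\Lambda U^T$.*

By Theorem 2.1,

$$
X \text{ is a fixed point}\iff X \text{ is a projection of } X_+ \text{ onto } \mathcal M. \tag{4.1}
$$

### 4.2. The convergence theorem

The next statement contains all of [9, Theorem 5.6].

**THEOREM 4.2.** *Let $X_1,X_2,\dots$ be generated by the SNIEP algorithm. The residuals $d_i=\|X_i-(X_i)_+\|$ are nonincreasing and converge to some $d\ge0$. The sequence $(X_i)$ has a limit point, and every limit point $X$ is a fixed point with $\|X-X_+\|=d$. If $d=0$, every limit point solves the SNIEP.*

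*Proof.* The matrix $(X_{i+1})_+$ is a projection of $X_{i+1}$ onto $\mathcal N$, and by Theorem 2.1, $X_{i+1}$ is a projection of $(X_i)_+$ onto $\mathcal M$. Hence, for $i\ge1$,

$$
d_{i+1}\le\|X_{i+1}-(X_i)_+\|\le\|Z-(X_i)_+\|\qquad\text{for all } Z\in\mathcal M. \tag{4.2}
$$

Taking $Z=X_i$ gives $d_{i+1}\le d_i$, so $d=\lim d_i$ exists.

Since $\mathcal M$ is compact, limit points of $(X_i)$ exist and lie in $\mathcal M$. Let $X$ be any one of them. Let $i\to\infty$ along a subsequence on which $X_i\to X$, both in the definition of $d_i$ and in the outer terms of (4.2). This gives

$$
\|X-X_+\|=d\le\|Z-X_+\|\qquad\text{for all } Z\in\mathcal M.
$$

By (4.1), $X$ is a fixed point. If $d=0$, then $X=X_+\in\mathcal M\cap\mathcal N$. □

### 4.3. Further consequences

Orsi characterizes the fixed points in $\mathcal M$ by two conditions, a trace identity and the relation $XX_+=X_+X$ [9, Theorem 5.4]. This result also follows quickly from (4.1), and the second condition turns out to be redundant.

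**COROLLARY 4.3.** *Let $X\in\mathcal M$ and $D=D(X_+)$. Then $X$ is a fixed point if and only if $\operatorname{tr}(\Lambda D)=\operatorname{tr}(D^2)$. In that case $X$ commutes with $X_+$.*

*Proof.* By (4.1) and Theorem 2.1, $X$ is fixed if and only if $\|X-X_+\|^2=\|\Lambda-D\|^2$. Since $\|X\|=\|\Lambda\|$ and $\|X_+\|=\|D\|$, this says that $\operatorname{tr}(XX_+)=\operatorname{tr}(\Lambda D)$. Summing over entries gives $\operatorname{tr}(XX_+)=\|X_+\|^2=\operatorname{tr}(D^2)$. Commutation is immediate from Definition 4.1. □

**REMARK 4.4.** It is asked at the end of [9, section 5.2] whether a solvable SNIEP always has only finitely many fixed points that are not solutions. The answer is no. The list $\{2,1,-1\}$ is realized by the first of the matrices

$$
\begin{pmatrix}2&0&0\\0&0&1\\0&1&0\end{pmatrix},\qquad
X_v=\begin{pmatrix}I_2+vv^T&0\\0&-1\end{pmatrix}.
$$

For each unit vector $v\in\mathbb R^2$ with nonnegative entries, $X_v$ lies in $\mathcal M\setminus\mathcal N$ and $(X_v)_+$ has eigenvalues $2,1,0$. Both traces in Corollary 4.3 equal $5$. The matrices $X_v$ therefore form an arc of fixed points, none of which is a solution.

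## 5. Conclusion

Orsi's convergence theorem follows from the two comparisons in the proof of Theorem 2.1 and one passage to the limit in (4.2). As in [9], the conclusion concerns limit points. It does not assert that the whole sequence converges or that the limiting residual is zero. Convergence of the whole sequence for nonconvex alternating projections is studied, under additional hypotheses, in [8] and [13].

## REFERENCES

[1] P. L. Combettes and H. J. Trussell, *Method of successive projections for finding a common point of sets in metric spaces*, J. Optim. Theory Appl., 67 (1990), pp. 487–507.

[2] K. Fan, *On a theorem of Weyl concerning eigenvalues of linear transformations I*, Proc. Nat. Acad. Sci. USA, 35 (1949), pp. 652–655.

[3] M. S. Gowda and J. Jeong, *Commutativity, majorization, and reduction in Fan-Theobald-von Neumann systems*, arXiv:2209.14175, 2022.

[4] L. Grippo and M. Sciandrone, *On the convergence of the block nonlinear Gauss–Seidel method under convex constraints*, Oper. Res. Lett., 26 (2000), pp. 127–136.

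[5] A. J. Hoffman and H. W. Wielandt, *The variation of the spectrum of a normal matrix*, Duke Math. J., 20 (1953), pp. 37–39.

[6] A. S. Lewis, *Group invariance and convex matrix analysis*, SIAM J. Matrix Anal. Appl., 17 (1996), pp. 927–949.

[7] L. Mirsky, *A trace inequality of John von Neumann*, Monatsh. Math., 79 (1975), pp. 303–306.

[8] D. Noll, *Alternating projections with applications to Gerchberg-Saxton error reduction*, arXiv:2104.02161, 2021.

[9] R. Orsi, *Numerical methods for solving inverse eigenvalue problems for nonnegative matrices*, SIAM J. Matrix Anal. Appl., 28 (2006), pp. 190–212.

[10] C. M. Theobald, *An inequality for the trace of the product of two symmetric matrices*, Math. Proc. Cambridge Philos. Soc., 77 (1975), pp. 265–267.

[11] J. H. Wilkinson, *Elementary proof of the Wielandt-Hoffman theorem and of its generalization*, Technical Report CS 150, Computer Science Department, Stanford University, 1970.

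[12] S.-J. Wu and M. M. Lin, *Method of successive projections for nonnegative inverse singular value problems with prescribed structure*, arXiv:1312.2731, 2013.

[13] Z. Zhu and X. Li, *Convergence analysis of alternating projection method for nonconvex sets*, arXiv:1802.03889, 2018.
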